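# Scenario approximation of a linear chance constraint beyond the discrepancy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately one set of $N$ weighted scenarios can reproduce the optimal values of a chance constrained linear program over a range of costs and probability levels. The program has $m\ge2$ variables and one random inequality with a fixed positive right-hand side. Its coefficient vector has a positive density in the Schwartz class, and the deterministic constraints are inactive at the optimal solutions. Up to a factor $N^\delta$, with $\delta>0$ arbitrary, the best possible mean error over costs and levels is $N^{-2m/(m+1)}$. This is faster than any Lipschitz estimate in terms of a discrepancy can give. Among weakly convergent approximations, the best uniform error is $N^{-1}$, up to the same factor. For a normal distribution and one prescribed level above $1/2$, we obtain the optimal orders $N^{-2}$ for values and $N^{-1}$ for solutions, locally uniformly outside a null set of costs.

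*AMS Subject Classifications:* 90C15, 90C31, 11K38.

*Key words:* Stochastic programming, chance constrained problem, scenario generation, discrepancy, lattice points.

## 1. Introduction

This paper concerns the error that arises when the distribution in a chance constrained program is replaced by a discrete one. We consider the model

$$\min\{c^Tx:\ x\in D,\ \mu(\{z\in\mathbb R^m: z^Tx\ge b\})\ge p\},\tag{1.1}$$

where $m\ge2$, $b>0$, and $D\subset\mathbb R^m$ is a compact convex polyhedron with nonempty interior. For normal $\mu$, the probabilistic constraint is that of van de Panne and Popp [19]. For a probability measure $\nu$ we put

$$H(x):=\{z:z^Tx\ge b\},\qquad P_\nu(x):=\nu(H(x)),\qquad C_p(\nu):=\{x\in D:P_\nu(x)\ge p\}.$$

The optimal value and the solution set of (1.1), with $\nu$ in place of $\mu$, are denoted by $\varphi(\nu;c,p)$ and $\psi(\nu;c,p)$. The value is $+\infty$ if $C_p(\nu)$ is empty. We write $\mathcal P_N$ for the probability measures supported on at most $N$ points.

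Römisch and Schultz [15, Theorem 5.4] proved that, under a regularity condition, the optimal value is Lipschitzian at $\mu$ with respect to a discrepancy $\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|$, where $\mathcal B$ contains the sets $H(x)$. For the van de Panne–Popp model they used the class of convex sets [15, Corollary 5.9], and they named discrete approximation as an application. Quantitative results for solution sets were obtained by Henrion and Römisch [10], and scenario reduction based on discrepancies was developed in [9]. Sampling is analysed in [12], and scenario generation adapted to tail risk in [7].

The rates obtained through stability are those of discrepancy theory.

- For convex sets, the discrepancy of $N$ points in a cube is at least of order $N^{-2/(m+1)}$ [16].
- For half-spaces, sampling gives $N^{-1/2}$, and Matoušek's theorem [13] gives $N^{-1/2-1/(2m)}$. The latter order is optimal for the class of all half-spaces [2, 5], and it is the best general rate for (1.1) that we know of.
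- Rates close to $1/N$ are known for orthants [1], which belong to models with random right-hand side.

We ask whether the discrepancy is really what limits the accuracy. For a single pair $(c,p)$ the question is trivial, since one scenario proportional to $c$ reproduces the optimal value. We therefore require one scenario set to serve a whole range of costs. Under the assumptions (A1) and (A2) of Section 2, the answers are as follows.

1. There are $\nu_N\in\mathcal P_N$, converging weakly to $\mu$, with error $O(N^{-1+\delta})$ uniformly in $(c,p)$. No weakly convergent sequence has uniform error $o(N^{-1})$.
2. For the same $\nu_N$, the mean over $c$ of the largest error over $p$ is $O(N^{-2m/(m+1)+\delta})$. Every $\nu\in\mathcal P_N$ has mean error over $(c,p)$ at least of order $N^{-2m/(m+1)}$.
3. For one prescribed level, every $\nu\in\mathcal P_N$ has mean error at least of order $N^{-2}$. If $\mu$ is normal and $p>1/2$, this order is attained on compact sets of costs that avoid a null set.

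For normal $\mu$, the factor $N^\delta$ can be replaced by a power of $\log N$. For large $N$, all our approximations are safe: their feasible points are feasible for (1.1). Since the relevant discrepancies are at least of order $1/N$ (Remark 3.3), the rates in 2 and 3 cannot follow from a Lipschitz estimate in any of them.

The main idea is to choose scenarios for which $P_\nu$ nearly coincides with $P_\mu$ on a lattice of mesh about $1/N$, and is essentially smaller elsewhere. The scenario problem then lies between (1.1) and its restriction to the lattice. Several ingredients are borrowed:

- The decomposition of $\mu$ along rays is a variant of the spherical-radial decomposition [6, 18].
- Our use of the flatness theorem follows the study of the integer hull of a ball by Bárány and Larman [3].
- The lower bounds adapt a counting argument from polytope approximation [8].
- Safe piecewise linear approximations of the normal constraint go back at least to Seppälä [17].

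Section 2 collects the properties of the original problem, and Section 3 contains the construction. The upper and lower bounds for a range of levels are proved in Section 4. Section 5 treats one prescribed level.

## 2. On the geometry of the original problem

Let $U$ be a closed $(m-1)$-dimensional ball in an affine hyperplane of $\mathbb R^m$ that does not contain the origin. Thus the costs are normalized. Let $I\subset(0,1)$ be a compact interval of positive length. We use two assumptions.

**(A1)** $\mu$ has a strictly positive $C^\infty$ density $\theta$ which, together with all its derivatives, decays faster than every power of $|z|$.

**(A2)** There is a compact set $D_0\subset\operatorname{int}D$ such that $\emptyset\ne\psi(\mu;c,p)\subset D_0$ for all $(c,p)\in U\times I$.

Convexity of $C_p(\mu)$ is not assumed. We write $P:=P_\mu$ and $n:=m-1$, and vol denotes Lebesgue measure on $U$, $I$ or $U\times I$. The letters $L$ and $\gamma$ denote positive constants that may change from line to line. They depend on the data $\mu,b,D,U,I$, but not on $N,\nu,c,p$.

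Put
$$\chi(v):=\chi_0\exp\big(-(|v|^2-\tfrac14)^{-2}-(1-|v|^2)^{-2}\big)\quad\text{for }\tfrac12<|v|<1,$$
and $\chi(v):=0$ otherwise. Choose the constant $\chi_0$ so that $\int_0^\infty\chi(z/s)\,ds/s=1$ for $z\neq0$. For $v\ne0$, let $\lambda_v$ be the image of the measure $\theta(sv)s^{m-1}ds$ on $(0,\infty)$ under $s\mapsto sv$. The substitution $z=sv$ gives

$$\mu=\int\chi(v)\lambda_v\,dv.\tag{2.1}$$

The substitution $s=b/\tau$ gives $\lambda_v(H(x))=G(v,v^Tx)$, where

$$G(v,t):=\int_{-\infty}^tg(v,\tau)\,d\tau,\qquad g(v,\tau):=\begin{cases}b^m\tau^{-m-1}\theta(bv/\tau),&\tau>0,\\0,&\tau\le0.\end{cases}$$

**Lemma 2.1.** *Assume (A1). Then $G$ is $C^\infty$ on $(\mathbb R^m\setminus\{0\})\times\mathbb R$, the function $P$ is $C^\infty$ on $\mathbb R^m$, and $x^T\nabla P(x)>0$ for $x\ne0$.*

**Proof.** For $\tau>0$, each derivative of $g$ is a finite sum of derivatives of $\theta$ at $bv/\tau$, multiplied by polynomials in $v$ and $1/\tau$. As $\tau\downarrow0$, it tends to zero faster than every power of $\tau$, locally uniformly in $v\ne0$. Hence $g$ and $G$ are smooth. By (2.1), $P(x)=\int\chi(v)G(v,v^Tx)\,dv$. So $P$ is smooth, and for $x\neq0$
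$$x^T\nabla P(x)=\int\chi(v)\,v^Tx\,g(v,v^Tx)\,dv>0.\qquad\square$$

**Example 2.2.** Let $\mu$ be normal with nonsingular covariance matrix, so that (A1) holds. Take $x_0\in\operatorname{int}D$ with $p_0:=P(x_0)>1/2$, and put $c_0:=\nabla P(x_0)$. By [15, Lemma 5.8], $C_{p_0}(\mu)$ is convex and $x_0$ is the only solution for $(c_0,p_0)$. Small enlargements $(1+t)x_0$ are feasible for all levels near $p_0$, so compactness of $D$ makes $\psi(\mu;\cdot,\cdot)$ upper semicontinuous at $(c_0,p_0)$. Thus (A2) holds for all sufficiently small $U\ni c_0$ and $I\ni p_0$.

**Proposition 2.3.** *Assume (A1) and (A2). There are $\rho,\kappa,\Lambda>0$ such that the following holds for $(c,p)\in U\times I$, $x\in\psi(\mu;c,p)$ and $e:=c/|c|$.*

(i) *$P(x)=p$, $e=\nabla P(x)/|\nabla P(x)|$ and $c^Tx>0$. If $|y|\le\rho$, then $x+y\in D$. If in addition $e^Ty\ge0$, then*
$$P(x+y)\ge p+\kappa e^Ty-\Lambda|y|^2.\tag{2.2}$$

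(ii) *$\varphi(\mu;\cdot,p)+\gamma|\cdot|^2$ is concave on $U$.*

(iii) *$\gamma(p'-p)\le\varphi(\mu;c,p')-\varphi(\mu;c,p)\le L(p'-p)$ for $p\le p'\in I$.*

**Proof.** We intersect $D_0$ with $\{P\ge\min I\}$, so that from now on $0\notin D_0$. Then $\kappa:=\min_{D_0}|\nabla P|>0$. Since $x\in\operatorname{int}D$ and $c\ne0$, the chance constraint is active, and $c$ is a positive multiple of $\nabla P(x)$. Lemma 2.1 and Taylor's formula give (i).

Put $\rho_0:=\min\{\rho/2,\kappa/(2\Lambda)\}$. A point $x+y$ of the ball with centre $x+\rho_0e$ and radius $\rho_0$ satisfies $|y|^2\le2\rho_0e^Ty$. By (2.2), this ball is feasible. Hence
$$\varphi(\mu;c',p)+\rho_0|c'|\le c'^T(x+\rho_0e)\qquad(c'\in U),$$
with equality at $c'=c$. The left-hand side is therefore concave on $U$. The norm is strongly convex on $U$, because the hyperplane of $U$ misses the origin. This proves (ii).

By (2.2),
$$P(x+te)\ge p+\kappa t/2\qquad(0\le t\le\rho_0).\tag{2.3}$$
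This gives the upper estimate in (iii) for small $p'-p$, and then for all $p'$ by subdivision. For the lower estimate, take $x'\in\psi(\mu;c,p')$ and $t:=(p'-p)/\max\{1/\rho,\max_D|\nabla P|\}$. Then $x'-te\in C_p(\mu)$, and its cost is $c^Tx'-t|c|$. $\square$

Since $D$ is bounded, it follows that $\varphi(\mu;\cdot,\cdot)$ is continuous and positive on $U\times I$.

## 3. Discrete distributions that are almost exact on a lattice

We first discretize the directions in (2.1). For $M\in\mathbb N$ put

$$\mu_M:=M^{-m}\sum_{0\ne u\in\mathbb Z^m}\chi(u/M)\lambda_{u/M},\qquad \Delta(M):=|\mu_M(\mathbb R^m)-1|+\sup_{x\in D}|\mu_M(H(x))-P(x)|.$$

Very few directions are needed, because the half-spaces $H(x)$, $x\in D$, stay away from the common endpoint of the rays.

**Lemma 3.1.** *Assume (A1). Then $\mu_M\to\mu$ weakly, and $\Delta(M)=O(M^{-k})$ for every $k$. If $\mu$ is normal, then $\Delta(M)\le L\exp(-\gamma M^{2/3})$.*

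**Proof.** For bounded continuous $f$, the number $\int f\,d\mu_M$ is a Riemann sum of the continuous function $v\mapsto\chi(v)\int f\,d\lambda_v$. This gives weak convergence.

Let $F$ be one of the functions $v\mapsto\chi(v)G(v,v^Tx)$, $x\in D$, or the function $v\mapsto\chi(v)\lambda_v(\mathbb R^m)$. These functions are supported in the unit ball, and their derivatives of each order are uniformly bounded. By Poisson's formula,
$$M^{-m}\sum_{u\in\mathbb Z^m}F(u/M)-\int F=\sum_{0\ne j\in\mathbb Z^m}\hat F(Mj).\tag{3.1}$$
The right-hand side is $O(M^{-k})$ for every $k$, uniformly in $F$.

Now let $\mu$ be normal, so that $\theta$ is entire. Consider real $(v_0,\tau_0)$ with $\frac14\le|v_0|\le2$ and with $\tau_0>0$ in a bounded range. Consider complex $(v,\tau)$ with $|v-v_0|\le\eta$ and $|\tau-\tau_0|\le\eta\tau_0$. Then $bv/\tau=(b/\tau_0)(v_0+O(\eta))$. For small fixed $\eta$, it follows that $|\theta(bv/\tau)|\le L\exp(-\gamma/\tau_0^2)$. By Cauchy's estimates, the derivatives of $g$ of order $k$ at $(v_0,\tau_0)$ are bounded by
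$$L^{k+1}k!\,\tau_0^{-k-m-1}\exp(-\gamma/\tau_0^2)\le L^{k+1}(k!)^{3/2}.$$

Thus $g$ and $G$ belong to the Gevrey class of order $3/2$. The same estimate applies to $\exp(-t^{-2})1_{\{t>0\}}$, and $\lambda_v(\mathbb R^m)$ is real analytic in $v\ne0$. This Gevrey class is closed under products and under composition with polynomial maps [14, Section 1.4]. So the derivatives of $F$ of order $k$ are bounded by $L^{k+1}(k!)^{3/2}$, uniformly in $F$. Integrating by parts and optimizing over $k$ gives $|\hat F(\xi)|\le L\exp(-\gamma|\xi|^{2/3})$. The last assertion now follows from (3.1). $\square$

**Theorem 3.2.** *Assume (A1). There are $\nu_N\in\mathcal P_N$, converging weakly to $\mu$, and numbers $h_N>0$ with*
$$h_N=O(N^{-1+\delta})\quad\text{for every }\delta>0,$$
*such that for all large $N$*
$$P(x)-Lh_N\le P_{\nu_N}(x)\le(1-h_N^2)(P(x)+h_N^3)\qquad(x\in D),\tag{3.2}$$
$$P_{\nu_N}(x)\ge P(x)-2h_N^2\qquad(x\in D\cap h_N\mathbb Z^m).\tag{3.3}$$
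*If $\mu$ is normal, then $h_N=O(N^{-1}(\log N)^{3(m+2)/2})$.*

**Proof.** Let $h\in\{\frac12,\frac13,\dots\}$. Let $M=M(h)$ be the least integer such that
$$M\ge\log(1/h),\qquad M\ge\max_{x\in D}|x|,\qquad\Delta(M)\le h^3.$$
By Lemma 3.1, $M(h)=O(h^{-\delta})$ for every $\delta>0$. In the normal case, $M(h)=O((\log(1/h))^{3/2})$.

Fix $v=u/M$ with $\chi(v)>0$. We round the points $z=(b/\tau)v$, $\tau>0$, of the corresponding ray. Let $\tau'$ be the least multiple of $h/M$ with $\tau'\ge\tau$. Put $z':=(b/\tau')v$ if $\tau'\le M$, and $z':=0$ otherwise. For $x\in D$ we have $v^Tx\le M$, and therefore
$$z\in H(x)\iff v^Tx\ge\tau,\qquad z'\in H(x)\iff v^Tx\ge\tau'.$$
Hence the image $\lambda_v'$ of $\lambda_v$ under $z\mapsto z'$ satisfies
$$G(v,v^Tx-h/M)\le\lambda_v'(H(x))\le G(v,v^Tx).\tag{3.4}$$
If $x\in h\mathbb Z^m$, then $v^Tx$ is itself a multiple of $h/M$, and the second inequality is an equality. This holds for all the directions $v$ at once.

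Let $\nu$ be the measure $(1-h^2)M^{-m}\sum_u\chi(u/M)\lambda'_{u/M}$, with the missing mass added at the origin. This is possible because $(1-h^2)(1+h^3)\le1$. The origin lies in no set $H(x)$. Moreover, $\partial_tG=g$ is bounded for $v\in\operatorname{supp}\chi$. So (3.4) and $\Delta(M)\le h^3$ give (3.2) and (3.3) for $\nu$ and $h$.

The measure $\nu$ has at most $(2M+1)^mM^2/h+1$ atoms. For large $N$, let $h_N$ be the least $h$ for which this number is at most $N$, and let $\nu_N$ be the corresponding measure. The bounds on $M(h)$ give the bounds on $h_N$.

Finally, $|z-z'|\le4|z|^2h/(bM)$ if $\tau'\le M$, and $|z-z'|\le b/M$ otherwise. Thus the displacement tends to zero uniformly on bounded sets. Since $M(h_N)\to\infty$ and $\mu_M\to\mu$ weakly, also $\nu_N\to\mu$ weakly. $\square$

**Remark 3.3.** By (3.2), the discrepancy $\sup_{x\in D}|P_{\nu_N}(x)-P(x)|$ is $O(N^{-1+\delta})$. The lower bounds of [2, 5] do not apply to it, since half-spaces whose boundary passes close to the origin are excluded. The exponent $1$ is optimal. Indeed, take a segment in $D$ that lies on a ray from the origin. Along it the sets $H(x)$ are nested, so $P_\nu$ takes at most $N+1$ values for $\nu\in\mathcal P_N$, while $P$ ranges over a fixed interval. Hence every discrepancy whose class contains the sets $H(x)$, $x\in D$, is at least $\gamma/N$.

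## 4. Rates for optimal values

Throughout this section we assume (A1) and (A2). We use Khinchine's flatness theorem in the following form (see [11]). There is a constant $\omega_m$ such that every convex body $\Gamma\subset\mathbb R^m$ with $\Gamma\cap\mathbb Z^m=\emptyset$ admits a vector $u\in\mathbb Z^m\setminus\{0\}$ with
$$\max_{x\in\Gamma}u^Tx-\min_{x\in\Gamma}u^Tx\le\omega_m.$$

**Theorem 4.1.** *Let $\nu_N$ and $h_N$ be as in Theorem 3.2, and put*
$$E_N(c):=\sup_{p\in I}|\varphi(\nu_N;c,p)-\varphi(\mu;c,p)|.$$
*For all large $N$ we have $\emptyset\neq C_p(\nu_N)\subset C_p(\mu)$ for every $p\in I$, and*
$$\sup_{c\in U}E_N(c)\le Lh_N,\qquad\int_UE_N(c)\,dc\le Lh_N^{2m/(m+1)}.$$

**Proof.** Write $h:=h_N$. If $x\in C_p(\nu_N)$, then (3.2) gives $P(x)+h^3\ge p+ph^2$. So $x\in C_p(\mu)$ as soon as $h\le\min I$. In particular, $\varphi(\nu_N;c,p)\ge\varphi(\mu;c,p)$.

Let $x\in\psi(\mu;c,p)$ and $e:=c/|c|$. By (2.3) and (3.2), the point $x+te$ lies in $C_p(\nu_N)$ when $t$ is a suitable constant multiple of $h$. This proves the uniform bound.

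For the mean bound, put $\eta:=(\kappa/(4\Lambda))^{1/2}$ and consider the cylinder
$$\Gamma:=\{x+y:\ \varepsilon\le e^Ty\le2\varepsilon,\ |y-(e^Ty)e|\le\eta\sqrt\varepsilon\}.$$
By (2.2), there is $\varepsilon_0\in(0,1)$, independent of $(c,p)$, such that $\Gamma\subset D$ and $P\ge p+\kappa\varepsilon/2$ on $\Gamma$ whenever $\varepsilon\le\varepsilon_0$.

Let $4h^2/\kappa\le\varepsilon\le\varepsilon_0$ and $R:=\max_U|c|$. If $\Gamma$ meets $h\mathbb Z^m$, then (3.3) yields a point of $C_p(\nu_N)$ with cost at most $\varphi(\mu;c,p)+2R\varepsilon$. Hence, if $E_N(c)>2R\varepsilon$, then for some $p$ the cylinder contains no point of $h\mathbb Z^m$. By the flatness theorem there is $u\in\mathbb Z^m\setminus\{0\}$ with
$$\varepsilon|e^Tu|+2\eta\sqrt\varepsilon\,|u-(e^Tu)e|\le\omega_mh.$$
This condition no longer involves $p$. It implies
$$|u|\le Lh/\varepsilon,\qquad\sin\angle(c,u)\le\frac{Lh}{|u|\sqrt\varepsilon}.$$

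The radial projection of $U$ to the unit sphere is bi-Lipschitz onto its image. So for fixed $u$, the set $\{c\in U:\sin\angle(c,u)\le t\}$ has volume at most $Lt^{m-1}$. Moreover, $\sum_{0<|u|\le T}|u|^{1-m}\le LT$ for all $T>0$. Consequently
$$\operatorname{vol}\{c\in U:E_N(c)>2R\varepsilon\}\le L\Big(\frac h{\sqrt\varepsilon}\Big)^{m-1}\frac h\varepsilon=Lh^m\varepsilon^{-(m+1)/2}.$$

The function $E_N$ is measurable, being a supremum of continuous functions. For large $N$ we have $E_N\le2R\varepsilon_0$, and $\varepsilon_1:=h^{2m/(m+1)}$ lies in the admissible range of $\varepsilon$. Therefore
$$\int_UE_N\,dc\le L\varepsilon_1+Lh^m\int_{\varepsilon_1}^\infty\varepsilon^{-(m+1)/2}d\varepsilon\le L\varepsilon_1.\qquad\square$$

To show that both exponents are best possible, we first estimate how well an affine function can match the optimal value.

**Lemma 4.2.** *Let $Q\subset U$ be compact and convex, $J\subset I$ measurable, and $v\in\mathbb R^m$. Then, for all $p\in I$ and $c\in U$ respectively,*
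$$\int_Q|c^Tv-\varphi(\mu;c,p)|\,dc\ge\gamma\operatorname{vol}(Q)^{1+2/n},\tag{4.1}$$
$$\int_J|c^Tv-\varphi(\mu;c,p)|\,dp\ge\gamma\operatorname{vol}(J)^2.\tag{4.2}$$

**Proof.** Assume $\operatorname{vol}(Q)>0$, and put $f(c):=\varphi(\mu;c,p)-c^Tv$. Let $X,Y$ be independent and uniformly distributed on $Q$. By Proposition 2.3(ii),
$$\gamma|X-Y|^2\le f\big(\tfrac12(X+Y)\big)-\tfrac12f(X)-\tfrac12f(Y).$$
The midpoint lies in $Q$ and has a density bounded by $2^n/\operatorname{vol}(Q)$. So the expectation of the right-hand side is at most $(2^n+1)\int_Q|f|/\operatorname{vol}(Q)$. With probability at least $1/2$, the point $Y$ lies outside the ball of volume $\operatorname{vol}(Q)/2$ centred at $X$. So the expectation of the left-hand side is at least $\gamma\operatorname{vol}(Q)^{2/n}$. This proves (4.1).

By Proposition 2.3(iii), the integrand in (4.2) is at most $t$ only on a set of length at most $Lt$. Hence it exceeds $\gamma\operatorname{vol}(J)$ on at least half of $J$. $\square$

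Let $\nu\in\mathcal P_N$ have atoms $z_i$. Consider the hyperplanes $\{x:z_i^Tx=b\}$ for $z_i\ne0$, together with the facet hyperplanes of $D$. Let $V(\nu)$ be the set of points of $D$ at which $m$ of these hyperplanes, with linearly independent normals, meet. It has at most $LN^m$ elements. Each set $C_p(\nu)$ is a finite union of polytopes with vertices in $V(\nu)$. Hence

$$\varphi(\nu;c,p)=\min\{c^Tv:\ v\in V(\nu),\ P_\nu(v)\ge p\}.\tag{4.3}$$

**Theorem 4.3.** *For all $N$ and all $\nu\in\mathcal P_N$,*
$$\int_U\int_I|\varphi(\nu;c,p)-\varphi(\mu;c,p)|\,dp\,dc\ge\gamma N^{-2m/(m+1)}.$$

**Proof.** We may assume that $C_p(\nu)\ne\emptyset$ for almost all $p\in I$, since otherwise the integral is infinite. For $v\in V(\nu)$ and $p\in I$ with $p\le P_\nu(v)$, let $Q_v(p)$ be the set of $c\in U$ for which $v$ attains the minimum in (4.3). This set is compact and convex. It grows with $p$, because competitors of $v$ disappear as $p$ increases.

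Put $A_v:=\{(c,p):p\in I,\ p\le P_\nu(v),\ c\in Q_v(p)\}$ and $\alpha_v:=\operatorname{vol}(A_v)$. Two distinct points have equal cost only for a null set of $c\in U$. So the sets $A_v$ partition $U\times I$ up to null sets. We claim that
$$\int_{A_v}|c^Tv-\varphi(\mu;c,p)|\,dp\,dc\ge\gamma\alpha_v^{1+2/(m+1)}.\tag{4.4}$$

Let $\alpha_v>0$ and $q:=\alpha_v^{n/(n+2)}$. Split $A_v$ according to whether $\operatorname{vol}Q_v(p)\ge q$ or not. One of the two parts has volume at least $\alpha_v/2$.

If it is the first part, then (4.1), integrated over $p$, bounds the integral in (4.4) from below by $\gamma q^{2/n}\alpha_v/2$.

If it is the second part, then its projection onto $U$ has volume at most $q$, since the sets $Q_v(p)$ are nested. Now (4.2) and the Cauchy–Schwarz inequality give the lower bound $\gamma(\alpha_v/2)^2/q$.

Both bounds are constant multiples of $\alpha_v^{1+2/(n+2)}$, and $n+2=m+1$. This proves (4.4). Finally, $\sum_v\alpha_v=\operatorname{vol}(U\times I)$, and the sum has at most $LN^m$ terms. By Jensen's inequality,
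$$\sum_v\alpha_v^{1+2/(m+1)}\ge\gamma(N^m)^{-2/(m+1)}.\qquad\square$$

**Theorem 4.4.** *If $\nu_N\in\mathcal P_N$ converge weakly to $\mu$, then*
$$\liminf_{N\to\infty}\ N\sup_{(c,p)\in U\times I}|\varphi(\nu_N;c,p)-\varphi(\mu;c,p)|>0.$$

**Proof.** Suppose that, along a subsequence, the supremum is at most $\varepsilon_N>0$, where $N\varepsilon_N\to0$. Let $U'$ be the relative interior of $U$, and let $I'$ be the open middle third of $I$. By Proposition 2.3, the map $(c,p)\mapsto bc/\varphi(\mu;c,p)$ is continuous and injective on $U'\times I'$. Its image is open by invariance of domain, and so has positive $\mu$-measure. By weak convergence, for large $N$ the measure $\nu_N$ has an atom
$$z_N=bc_N/t_N,\qquad t_N=\varphi(\mu;c_N,p_N),\qquad(c_N,p_N)\in U'\times I',$$
of mass at least $\gamma_1/N$, with a constant $\gamma_1>0$.

Let $\gamma_2$ be the lower constant in Proposition 2.3(iii). Put $p_N':=p_N-2\varepsilon_N/\gamma_2$, and take $x_N\in\psi(\nu_N;c_N,p_N')$. Then
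$$t_N-L\varepsilon_N\le c_N^Tx_N\le t_N-\varepsilon_N.$$
Since $\mu$ has a density, weak convergence to $\mu$ is uniform over convex Borel sets [4, Theorem 2.11]. So $P_{\nu_N}\to P$ uniformly. Every accumulation point $(c,p,x)$ of $(c_N,p_N,x_N)$ therefore satisfies $x\in\psi(\mu;c,p)\subset D_0$. It follows that
$$y_N:=\frac{t_N}{c_N^Tx_N}\,x_N\in D\quad\text{for large }N.$$

The half-space $H(y_N)$ contains $H(x_N)$. It also contains $z_N$, which is not in $H(x_N)$. Thus $P_{\nu_N}(y_N)\ge p_N'+\gamma_1/N$, while $c_N^Ty_N=t_N$. For large $N$ we obtain
$$t_N\ge\varphi(\nu_N;c_N,p_N'+\gamma_1/N)\ge t_N+\gamma_1\gamma_2/N-3\varepsilon_N.$$
This contradicts $N\varepsilon_N\to0$. $\square$

**Remark 4.5.** Unequal weights are essential for the mean bound in Theorem 4.1. If all weights are multiples of $1/N$, then $\varphi(\nu;c,\cdot)$ is constant on intervals of length $1/N$. By (4.2), the mean error is then at least $\gamma/N$.

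## 5. One prescribed probability level

We now fix $p\in I$ and allow the scenarios to depend on it. For two sets, dist denotes the smallest distance between their points.

**Proposition 5.1.** *Assume (A1) and (A2). Every $\nu\in\mathcal P_N$ with $C_p(\nu)\ne\emptyset$ satisfies*
$$\int_U|\varphi(\nu;c,p)-\varphi(\mu;c,p)|\,dc\ge\gamma N^{-2},\qquad\int_U\operatorname{dist}\big(\psi(\nu;c,p),\psi(\mu;c,p)\big)\,dc\ge\gamma N^{-1}.$$

**Proof.** Each vertex of the polytope $\operatorname{conv}C_p(\nu)$ belongs to $V(\nu)$. So it lies on a line that is the intersection of $n$ of the hyperplanes defining $V(\nu)$. A line contains at most two vertices of a polytope. Hence there are at most $LN^n$ vertices. For almost every $c$, the set $\psi(\nu;c,p)$ consists of exactly one of them.

Apply (4.1) to the convex sets of costs for which the individual vertices are optimal, and sum. Jensen's inequality gives the lower bound $\gamma(N^n)^{-2/n}$, which is the first assertion.

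The map $\nabla P/|\nabla P|$ is Lipschitzian on $D_0$. By Proposition 2.3(i), the costs $c\in U$ for which $\psi(\mu;c,p)$ comes within distance $t$ of a given vertex form a set of diameter at most $Lt$. So the second integrand is at most $t$ only on a set of volume at most $LN^nt^n$. For $t=\gamma/N$ with small $\gamma$, this is less than half of $\operatorname{vol}(U)$. $\square$

Both orders are attained in the van de Panne–Popp model. Let $\mu=N(a,\Sigma)$ with $\Sigma$ nonsingular, let $p>1/2$, and let $r>0$ be the $p$-quantile of the standard normal distribution. Write $\Sigma=S^TS$, where $S$ is a square matrix with rows $s_1^T,\dots,s_m^T$. Put
$$\ell(x):=a^Tx-b,\qquad w(x):=rSx/\ell(x).$$
By [19], $P(x)\ge p$ is equivalent to $r|Sx|\le\ell(x)$. That is,

$$C_p(\mu)=\{x\in D:\ \ell(x)>0,\ |w(x)|\le1\}.\tag{5.1}$$

For an integer $K>m$, put $q:=(1-p)/(2mK)$. Let $\nu^K$ have mass $q$ at each of the points
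$$a\pm r\sqrt{K/i}\;s_j\qquad(i=1,\dots,K;\ j=1,\dots,m),\tag{5.2}$$
mass $1-p-(K-m)q$ at the origin, and the remaining mass $2p-1+(K-m)q$ at $a$. Then $\nu^K\in\mathcal P_N$ with $N=2mK+2$.

**Theorem 5.2.** *Let $\mu$ and $p$ be as above, and assume (A2). Then $C_p(\nu^K)\subset C_p(\mu)$, and $\psi(\mu;c,p)$ is a singleton $\{x(c)\}$ for each $c\in U$. The costs for which some coordinate of $Sx(c)$ vanishes form a closed null set in $U$. If $U_0\subset U$ is compact and avoids this set, there is $L_0$ such that, for all large $K$ and all $c\in U_0$,*
$$0\le\varphi(\nu^K;c,p)-\varphi(\mu;c,p)\le L_0N^{-2},\qquad|x-x(c)|\le L_0N^{-1}\quad\text{for all }x\in\psi(\nu^K;c,p).$$

**Proof.** We first identify the feasible set. Clearly $P_{\nu^K}(0)=0$, and the origin lies in no set $H(x)$. If $x\ne0$ and $\ell(x)\le0$, choose $j$ with $s_j^Tx\ne0$. Then at least $K$ of the points (5.2) lie outside $H(x)$, so $x$ is infeasible.

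If $\ell(x)>0$, then $a\in H(x)$. In this case $P_{\nu^K}(x)\ge p$ holds exactly when at most $K-m$ of the points (5.2) lie outside $H(x)$. Their number is $\sum_j\#\{1\le i\le K:i<Kw_j(x)^2\}$. Hence
$$C_p(\nu^K)=\Big\{x\in D:\ \ell(x)>0,\ \sum_{j=1}^m\max\{1,\lceil Kw_j(x)^2\rceil\}\le K\Big\}.\tag{5.3}$$
By (5.1), this set is contained in $C_p(\mu)$.

Next let $x^*\in\psi(\mu;c,p)$ and $w^*:=w(x^*)$, so that $|w^*|=1$. The multiplier rule gives $c=\lambda(a-rS^Tw^*)$, where $\lambda=c^Tx^*/b$ lies between positive constants. For $\ell(x)>0$ it follows that
$$c^Tx-c^Tx^*=\lambda\ell(x)\big(1-w^{*T}w(x)\big)=\tfrac12\lambda\ell(x)\big(|w(x)-w^*|^2+1-|w(x)|^2\big).\tag{5.4}$$

On the compact set $C_p(\mu)$, the function $\ell$ lies between positive constants. The map $w(\cdot)$ has the inverse
$$w\mapsto\frac{bS^{-1}w}{a^TS^{-1}w-r},\tag{5.5}$$
whose denominator equals $rb/\ell(x)$ at $w=w(x)$. So this inverse is Lipschitzian on a neighbourhood of $w(C_p(\mu))$, and (5.4) yields
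$$|x-x^*|^2\le L\,(c^Tx-c^Tx^*)\qquad(x\in C_p(\mu)).\tag{5.6}$$
In particular, the solution $x(c)=x^*$ is unique, and hence continuous in $c$.

The excluded costs therefore form a closed set. Each of them is a multiple of $a-rS^Tw$ for a unit vector $w$ with a vanishing coordinate. Such vectors $w$ fill finitely many manifolds of dimension $m-2$, so the excluded set is null in $U$.

For $c\in U_0$, all $|w_j^*|$ are bounded below by a positive constant. The numbers $Kw_j^{*2}$ add up to $K$, so they can be rounded up or down to integers $k_j$ with sum $K$. For large $K$, all $k_j\ge1$. Put $\hat w_j:=\operatorname{sign}(w_j^*)\sqrt{k_j/K}$. Then
$$|\hat w|=1,\qquad|\hat w_j-w_j^*|\le\frac1{K|w_j^*|}.$$

Let $\hat x$ be the image of $\hat w$ under (5.5). For large $K$, uniformly on $U_0$, we have $\hat x\in D$, $\ell(\hat x)>0$ and $w(\hat x)=\hat w$. By (5.3), $\hat x\in C_p(\nu^K)$. By (5.4), $c^T\hat x-c^Tx^*=O(K^{-2})$. This proves the estimate for the values, and (5.6) gives the estimate for the solutions. $\square$

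**Remark 5.3.** The matrix $S$ may be multiplied from the left by any orthogonal matrix. So every given cost vector has a neighbourhood on which the estimates of Theorem 5.2 hold for a suitable $S$. On each ball contained in $U_0$, Proposition 5.1 shows that neither order can be improved.

**Remark 5.4.** For normal $\mu$ and $I\subset(\frac12,1)$, the constant in (5.6) is uniform in $p\in I$. Hence, for the measures of Theorem 4.1 and large $N$, every solution of the scenario problem lies within $LE_N(c)^{1/2}$ of the true solution, at all levels $p\in I$ at once. The mean of this bound over $c$ is $O(N^{-m/(m+1)})$, up to a power of $\log N$.

## 6. Conclusions

For a linear chance constraint satisfying (A1) and (A2), the accuracy of the best scenario sets is not governed by their discrepancy. Up to a factor $N^\delta$, which is logarithmic for normal distributions, the best mean error over costs and levels is $N^{-2m/(m+1)}$ (Theorems 4.1 and 4.3). Up to the same factor, the best uniform error of weakly convergent approximations is $N^{-1}$ (Theorems 4.1 and 4.4). One sequence attains both rates, and both improve with or are unaffected by the dimension, whereas the half-space rate tends to that of sampling as $m$ grows. For a normal distribution and one level above $1/2$, the optimal orders are $N^{-2}$ for values and $N^{-1}$ for solutions, away from a null set of costs (Proposition 5.1 and Theorem 5.2).

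These results are asymptotic for fixed $m$, and we have not controlled the dependence of the constants on the dimension. We do not know whether the factor $N^\delta$ can be removed. For one prescribed level and a distribution that is not normal, our bounds place the optimal exponent of the mean error between $2m/(m+1)$ and $2$. Joint chance constraints and active deterministic constraints are not covered.

## References

[1] C. Aistleitner and J. Dick, "Low-discrepancy point sets for non-uniform measures," *Acta Arithmetica* 163 (2014) 345–369.

[2] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica* 10 (1990) 115–136.

[3] I. Bárány and D.G. Larman, "The convex hull of the integer points in a large ball," *Mathematische Annalen* 312 (1998) 167–181.

[4] R.N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, New York, 1976).

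[5] L. Brandolini, L. Colzani and G. Travaglini, "Irregularities of distribution for bounded sets and half-spaces," *Mathematika* 69 (2023) 68–89.

[6] I. Deák, "Three digit accurate multiple normal probabilities," *Numerische Mathematik* 35 (1980) 369–380.

[7] J. Fairbrother, A. Turner and S.W. Wallace, "Problem-driven scenario generation: an analytical approach for stochastic programs with tail risk measure," *Mathematical Programming* 191 (2022) 141–182.

[8] P.M. Gruber, "Aspects of approximation of convex bodies," in: P.M. Gruber and J.M. Wills, eds., *Handbook of Convex Geometry* (North-Holland, Amsterdam, 1993) pp. 319–345.

[9] R. Henrion, C. Küchler and W. Römisch, "Scenario reduction in stochastic programming with respect to discrepancy distances," *Computational Optimization and Applications* 43 (2009) 67–93.

[10] R. Henrion and W. Römisch, "Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints," *Mathematical Programming* 100 (2004) 589–611.

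[11] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics* 128 (1988) 577–602.

[12] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization* 19 (2008) 674–699.

[13] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete & Computational Geometry* 13 (1995) 593–601.

[14] L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces* (World Scientific, Singapore, 1993).

[15] W. Römisch and R. Schultz, "Distribution sensitivity in stochastic programming," *Mathematical Programming* 50 (1991) 197–226.

[16] W.M. Schmidt, "Irregularities of distribution IX," *Acta Arithmetica* 27 (1975) 385–396.

[17] Y. Seppälä, "Constructing sets of uniformly tighter linear approximations for a chance constraint," *Management Science* 17 (1971) 736–749.

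[18] W. van Ackooij and R. Henrion, "Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions," *SIAM Journal on Optimization* 24 (2014) 1864–1889.

[19] C. van de Panne and W. Popp, "Minimum-cost cattle feed under probabilistic protein constraints," *Management Science* 9 (1963) 405–430.
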